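# Regret Based Dynamics: Polynomial Time Convergence in Pairwise Potential Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marden, Arslan and Shamma showed that regret based dynamics with fading memory and inertia eventually reach a pure Nash equilibrium. They intended these dynamics for large multi-agent systems, but the waiting time in their proof is exponential in the number of players. This paper proves a polynomial bound, with no inertia, for potential games with pairwise interactions and no payoff ties. The class includes routing games with affine costs. If all players simultaneously run regret matching on sampled actions with slowly fading memory, then with high probability play stops at an *exact pure* Nash equilibrium. The number of rounds is polynomial in the total number of actions and in the inverse of the smallest payoff gap. One discount schedule serves all such games and has no regret against arbitrary opponents. The bound fails if memory does not fade, and it fails if four players may interact at once. The proof rests on an exact conservation law for regret matching that holds in every finite game.

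**Keywords:** regret matching; fading memory; potential games; congestion games; convergence time

## 1. INTRODUCTION

Regret matching [6] asks a player to keep one number per action and to randomize in proportion to the positive ones. Marden, Arslan and Shamma [9] proposed it for the control of large multi-agent systems. They observed that its standard guarantee, convergence to coarse correlated equilibria, allows poor outcomes. They then added fading memory and inertia, and obtained almost sure convergence to a pure Nash equilibrium in weakly acyclic games without ties. They also asked whether a true no-regret rule could do as well.

Their theorem does not show that the method scales. Its proof waits for every player to repeat an action for many consecutive rounds, and its bound on that event is exponentially small in both the population and the memory length. Their evidence for large systems is a simulation of 100 drivers on roads with affine costs.

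Later work has addressed purity and speed separately. Kleinberg, Piliouras and Tardos [7] showed that multiplicative weights approaches weakly stable equilibria of congestion games, and that these are pure for generic costs. The polynomial rates in [11, 2] concern approximate equilibria, which may be mixed. The same is true of the rates for regret matching⁺ and its variants in [1, 3], where players observe exact expected payoffs. With that feedback, ordinary regret matching can take exponential time [1]. Lin, Qian, Shi and Li [8] proved that it nevertheless converges to a possibly mixed equilibrium when the potential is quadratic. They also gave a game with ties in which sampled play may never reach a pure equilibrium.

We prove that fading memory alone brings sampled regret matching to an exact pure equilibrium in polynomial time, in every pairwise potential game with an inverse polynomial payoff gap. Such a bound is elementary for players who take turns making better replies. We know of no earlier one for a standard no-regret rule under simultaneous play, where the players must break their own symmetry and leave every mixed equilibrium.

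Section 2 fixes the setting. Section 3 shows that undiscounted regret matching is exponentially slow in a simple game. Section 4 states the main theorem. Section 5 applies it to routing and shows that it does not extend to all potential games. Section 6 concludes, and the Appendix contains the main proof.

### Notation

— $x^+$ and $x^-=(-x)^+$ are the positive and negative parts of a vector.

— $\|\cdot\|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm.

— $I\{\cdot\}$ is the indicator of an event.

## 2. SETUP

### 2.1 Finite Games

There are $n$ players. Player $i$ has a finite set $Y_i$ of at least two actions and a utility $U_i$ on $Y=\prod_iY_i$. Put $d=\sum_i|Y_i|$. The *instantaneous regret* $r(y)\in\mathbf R^d$ has entries
$$r_i^a(y)=U_i(a,y_{-i})-U_i(y).$$
A profile $y$ is a pure Nash equilibrium if $r(y)\le0$. It is strict if $r_i^a(y)<0$ whenever $a\ne y_i$.

### 2.2 Pairwise Potential Games

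A function $\phi$ is a *potential* if $r_i^a(y)=\phi(a,y_{-i})-\phi(y)$ for all $i,a,y$. A *pairwise potential game* has a potential of the form
$$\phi(y)=\sum_i\phi_i(y_i)+\sum_{i<j}\phi_{ij}(y_i,y_j).$$
We write $\phi_{ji}(b,a)=\phi_{ij}(a,b)$. Examples are all two-player potential games, network coordination games, cut games, and congestion games with affine costs.

### 2.3 Repeated Games

In each round $t=1,2,\dots$ the players independently draw actions $y_i(t)$ from mixed strategies $x_i(t)$. Player $i$ then observes only $r_i(y(t))$, as in [9].

## 3. REGRET MATCHING

Given step sizes $\rho_t\in(0,1)$, the players update their regrets and strategies by
$$R(t+1)=(1-\rho_t)R(t)+\rho_t\,r(y(t)),\qquad x_i(t)=\frac{R_i^+(t)}{|R_i^+(t)|_1}.\tag{1}$$
Each player starts with at least one positive regret. The action just played keeps a positive regret, so (1) is always defined. The choice $\rho_t=1/(t+1)$ gives $tR(t)=R(1)+\sum_{u<t}r(y(u))$, which is undiscounted regret matching.

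Old regrets can make this rule very slow, as was found in [1]. For an example with sampled actions, let $y_i\in\{0,1\}$ and give every player the utility
$$\phi(y)=\tfrac14\Big(y_1-2\sum_{i\ge2}y_i+3\sum_{i\ge2}y_{i-1}y_i\Big).$$
Every unilateral change alters the payoff by between $1/4$ and $1$. The only pure equilibrium is $(1,\dots,1)$.

Start each player with regret $1/2$ for action $0$ and regret $0$ for action $1$. Let $\tau_i$ count the rounds before player $i$ first uses action $1$. No player $i\ge2$ does so before a neighbor has, so first uses occur in the order $1,\dots,n$. In round $\tau_i+1$ the cumulative regret of player $i\ge 2$ for action $1$ is positive and at most $\frac14(-2\tau_{i-1}+\tau_i-\tau_{i-1})$. Hence $\tau_i>3\tau_{i-1}$, and every run needs at least $3^{n-1}$ rounds.

## 4. REGRET MATCHING WITH FADING MEMORY AND NO INERTIA

Call $M_t=1/\rho_t$ the *memory length*. The sum
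$$\Lambda(t)=\sum_{u<t}\rho_u$$
measures elapsed time in memory lengths.

**ASSUMPTION 4.1.** *The memory satisfies $2\le M_t\le M_{t+1}\le M_t+1$. The initial regrets lie in $[-1,\rho_1]$, and each player has one that is at least $2^{-d}\rho_1$.*

For instance, setting every initial regret to $\rho_1$ starts the players at the uniform strategy. The next assumption is the no-indifference condition of [9], with utilities scaled and the gap named.

**ASSUMPTION 4.2.** *There is $\delta>0$ with $\delta\le|r_i^a(y)|\le1$ whenever $a\neq y_i$.*

Say that play is *locked* in round $t$ if there is a strict equilibrium $y^*$ such that $y_i^*$ is the only action with positive regret, for every $i$. Locked play stays locked and repeats $y^*$ forever.

**THEOREM 4.1.** *There is an absolute constant $C$ with the following property. Let the players follow (1) in a pairwise potential game, under Assumptions 4.1 and 4.2. Let $0<\eta<1$ and $P=(d/(\delta\eta))^C$. If rounds $s$ and $T$ satisfy*
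$$M_s\ge P,\qquad \Lambda(T)\ge2\Lambda(s)+P,$$
*then play is locked in round $T$ with probability at least $1-\eta$.*

**COROLLARY 4.1.** *In the setting of Theorem 4.1:*

*(a) With constant memory $M\ge P$, play locks within $\lceil PM\rceil+1$ rounds with probability at least $1-\eta$.*

*(b) With $M_t=1+t^\gamma$ and $0<\gamma<1$, play locks almost surely. With probability at least $1-\eta$ it does so within $(d/(\delta\eta))^{C_\gamma}$ rounds, where $C_\gamma$ depends only on $\gamma$. Against arbitrary opponents, a player using this rule has expected cumulative regret $O(\sqrt{|Y_i|}\,T^{1-\gamma/2})$.*

*(c) Without discounting, play locks within $e^{O(P)}$ rounds with probability at least $1-\eta$.*

PROOF. For the time bounds take $s=1$, $s=\lceil P^{1/\gamma}\rceil$ and $s=\lceil P\rceil$, respectively. Letting $\eta\to0$ gives the almost sure statement. For the regret bound, (1) gives
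$$\sum_{t\le T}r(y(t))=M_TR(T+1)+\sum_{t=2}^T(M_{t-1}-M_t+1)R(t)-(M_1-1)R(1).$$
The coefficients in the middle sum lie in $[0,1]$, so the bound follows from Claim A.1(i) below. □

The schedule in (b) uses no knowledge of the game. Section 3 shows that an exponential bound in (c) is unavoidable. Local maximum cut is a PLS-complete problem [13] with a pairwise potential, so $1/\delta$ cannot be replaced by $\log(1/\delta)$ unless PLS has randomized polynomial time algorithms.

The main idea is as follows. Profile $y$ is drawn with probability proportional to $\prod_i(R_i^{y_i})^+$, and adding a multiple of $r(y)$ to $R$ leaves this product unchanged. Once the discount is scaled out, the dynamics therefore preserve an explicit measure. Entropy relative to this measure is monotone, and it has little room to change. It follows that, typically, the law of the state would hardly change if all players froze their actions for almost $\sqrt{M_t}$ rounds. This supplies the long repetitions for which [9] needed inertia, without their exponential cost.

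Volume preservation has been used to exclude stable mixed equilibria in continuous time [4]. The law used here is exact for the discrete random process. Our use of entropy follows the entropy production method of [5], and the last step of the proof adapts the Monderer–Shapley argument for fictitious play [10].

## 5. EXAMPLES

### 5.1 Distributed Traffic Routing

Let each driver choose from a list of routes in an arbitrary network. Road $e$ costs $a_ek+b_e$ when $k$ drivers use it. Rosenthal's potential [12] is pairwise:
$$\phi(y)=-\sum_i\sum_{e\in y_i}(a_e+b_e)-\sum_{i<j}\ \sum_{e\in y_i\cap y_j}a_e.$$
Suppose that the coefficients are integers and all route costs lie in $[0,W]$. To break ties, each driver adds $k/(2d)$ to the cost of the $k$th route on the list. Every pure equilibrium of the modified game is an exact equilibrium of the original one. After scaling, Assumption 4.2 holds with $\delta=1/(2d(W+1))$. By Corollary 4.1(b), the drivers settle on such an equilibrium in time polynomial in $d$, $W$ and $1/\eta$.

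### 5.2 A Game with Four-Player Interactions

Theorem 4.1 is false for general potential games. As in the deterministic construction of [8], the counterexample uses groups of players who move together.

**PROPOSITION 5.1.** *For each $L\ge9$ there is an identical interest game with $3L$ two-action players and $\delta=1/16$, whose utility is a sum of terms involving at most four players, with the following property. For every integer $2\le N\le2^{L-4}$, there are a constant memory $M\in[N,2N]$ and initial regrets satisfying Assumption 4.1 such that, with probability at least $1/2$, no pure equilibrium is played in the first $2^{L-9}N$ rounds.*

PROOF. Arrange triples $y_k\in\{\pm1\}^3$ in a ring, with $k$ taken modulo $L$. Put $\kappa_1=-1$ and $\kappa_k=1$ otherwise, and define
$$\psi(v)=3v_1v_2v_3-v_1-v_2-v_3,\qquad \phi=\frac1{64}\sum_{k=1}^L\kappa_k(3y_{k-1,1}-2y_{k-1,2})\,\psi(y_k).$$
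Each partial derivative of $64\phi$ is a sum of two terms, with absolute values in $\{2,4,10,20\}$ and $\{0,8,12\}$. So Assumption 4.2 holds with $\delta=1/16$. When all triples are unanimous, each member of triple $k$ prefers the action $\kappa_ky_{k-1,1}$ by exactly $\delta$. No such profile is an equilibrium, because $\prod_k\kappa_k=-1$.

Take $\lambda=1-\rho=2^{-1/(N-1/2)}$. Then $N\le1/\rho\le2N$, $\lambda^N\le1/2$ and $2^{1-L}\le\rho/4$. Give each player initial regret $\rho2^{-L}$ for action $-1$ and $\rho2^{-L}-\delta$ for action $+1$. Consider the path on which everyone starts at $-1$, triple $1$ flips in round $N+1$, triple $2$ flips in round $2N+1$, and so on around the ring forever.

Fix a player who flips in round $t$ on this path. Let $\delta D(u)$ be the regret of the new action minus that of the old one in round $u$. The preference reverses in round $t-N$, when $-1\le D\le-1+2\lambda^{LN}\le-1+\rho/4$. From then on $D(u+1)=\lambda D(u)+\rho$. Since $2\lambda^{N-1/2}=1$,
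$$D(u)\le-\rho/4\quad(t-N\le u<t),\qquad \rho/2\le D(t)\le\rho.$$

By induction over flips, a newly adopted action has regret in $(0,\rho]$. Its regret then decays by $\lambda$ per round, and is at most $\rho2^{1-L}<\delta\rho/4$ when the preference next reverses. The new action therefore has negative regret until round $t$, when its regret lies in $[\delta\rho/2,\rho]$. One round later the old action has negative regret, which stays negative while that action is the worse one.

So play can leave the path only at a flip. It does so with probability at most $3\cdot2^{1-L}/(\delta/2)\le2^{8-L}$. A union bound over flips completes the proof. □

## 6. CONCLUSIONS

In pairwise potential games, the two modifications introduced in [9] play different roles. Inertia can be dropped, while fading memory reduces the time to reach a pure equilibrium from exponential to polynomial. A growing memory keeps this speed and also has no regret. Our exponent $C$ is very large and has not been optimized, so the theorem is not a practical estimate. The true exponent and the case of three-player interactions remain open.

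## APPENDIX

## A. PROOF OF THEOREM 4.1

Put $B=d/\delta\ge2$. Write $u\lesssim v$, or $v\gtrsim u$, if $u\le B^cv$ for an absolute constant $c$.

Identify profiles with the vertices of the product of simplices $\Delta\subset\mathbf R^d$, and extend $\phi$ and $U_i$ multilinearly. Then $\phi$ is quadratic and $\nabla\phi$ is affine. We may assume $0\le\phi\le n$ on $\Delta$. If $v$ is a difference of two points of $\Delta$, then for $y\in Y$, $x\in\Delta$ and real $\alpha$,
$$\begin{gathered}\langle\nabla\phi(y),v\rangle=\langle r(y),v\rangle,\qquad|\langle\nabla\phi(x),v\rangle|\le n,\\ |\phi(x+\alpha v)-\phi(x)-\alpha\langle\nabla\phi(x),v\rangle|\le n\alpha^2.\end{gathered}\tag{2}$$

Let $\Pi_t=\prod_{u<t}(1-\rho_u)$, so that $e^{-2\Lambda(t)}\le\Pi_t\le e^{-\Lambda(t)}$. Define the *state* $X(t)=R(t)/\Pi_t$ and the weights $\omega_t=\rho_t/\Pi_{t+1}$. Then
$$X(t+1)=X(t)+\omega_tr(y(t)),\qquad X(t)=\omega_t(M_t-1)R(t),\tag{3}$$
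and $\omega_{t+1}/\omega_t=M_t/(M_{t+1}-1)\in[1,1+2/M_t]$.

An action is *active* if its regret is positive. Each player's *leader* is the action of largest regret, with ties broken in a fixed order. Put $h_i=\|X_i^+\|$ and $Z_i=|X_i^+|_1$.

**CLAIM A.1.** *Whatever the other players do:*

*(i) $\mathbf E\|R_i^+(t)\|^2\le2|Y_i|/M_t$.*

*(ii) $\mathbf E(h_i(t+K)-h_i(t))^2\le d\sum_{u=t}^{t+K-1}\omega_u^2$.*

PROOF. As in [6], $\langle R_i^+(t),r_i(y(t))\rangle$ has conditional mean zero. Also $\|(u+v)^+\|^2\le\|u^+\|^2+2\langle u^+,v\rangle+\|v\|^2$. Hence
$$\mathbf E\|R_i^+(t+1)\|^2\le(1-\rho_t)^2\,\mathbf E\|R_i^+(t)\|^2+|Y_i|\rho_t^2.$$
Part (i) follows by induction, since $2(1-1/M)^2/M+1/M^2\le2/(M+1)$.

In the same way, $h_i^2$ has conditional drift at most $d\omega_t^2$. The inequality $h_i(t+1)\ge\langle X_i^+(t),X_i(t+1)\rangle/h_i(t)$ shows that $h_i$ is a submartingale. Therefore $\mathbf E(h_i(t+K)-h_i(t))^2\le\mathbf E[h_i(t+K)^2-h_i(t)^2]$, which gives (ii). □

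The entropy argument needs an initial density. Put
$$\sigma=\frac{\eta}{2dTM_1(2^d+T/\delta)}.$$
The *perturbed process* is obtained by adding an independent uniform $[0,\sigma]$ variable to each initial regret. Since $\sigma\le\rho_1\le1/2$, its regrets lie in $[-1,1]$ and Claim A.1 still holds.

**CLAIM A.2.** *The probability that the original process is not locked in round $T$ exceeds that for the perturbed process by at most $\eta/2$.*

PROOF. In the original process, condition on the past and on $y_{-i}(t)$. Let $a$ be the best active action against $y_{-i}(t)$. It is played with probability $X_i^a(t)/Z_i(t)$, and then $Z_i(t+1)\ge X_i^a(t)$. Otherwise $Z_i(t+1)\ge\delta\omega_t\ge\delta\rho_1$. Thus $\mathbf E[1/Z_i]$ grows by at most $M_1/\delta$ per round, and
$$\mathbf E[1/Z_i(t)]\le M_1(2^d+T/\delta)\qquad(t\le T).$$

While the two processes have played identically, each perturbed coordinate of $X$ exceeds the original one by a number in $[0,\sigma]$. Their next profiles can then be coupled to disagree with probability at most $\sum_i|Y_i|\sigma/Z_i(t)$. So they agree before round $T$ with probability at least $1-\eta/2$. On that event every action active in the original process is active in the perturbed one. If the latter is locked, so is the former. □

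From now on we study the perturbed process. Let $\nu_t$ be the law of $(X(t),y(t))$, and let $\nu_t'$ be the law of $(X(t+1),y(t))$. Let $\epsilon_t$ be the total variation distance between $\nu_t'$ and $\nu_{t+1}$.

**CLAIM A.3.** *(i) $\sum_{t<T}\epsilon_t^2\lesssim\Lambda(T)+\log(M_1/\eta)$.*

*(ii) If $\Omega=\omega_t+\dots+\omega_{t+L-1}$, then the law of $(X(t)+\Omega r(y(t)),\,y(t))$ is within $\epsilon_t+\dots+\epsilon_{t+L-1}$ of $\nu_{t+L}$ in total variation.*

PROOF. Put $w_y(X)=\prod_i(X_i^{y_i})^+$ and $Z(X)=\sum_yw_y(X)=\prod_iZ_i$. In state $X$, profile $y$ has probability $w_y/Z$. Since $r_i^{y_i}(y)=0$,
$$w_y(X+\omega r(y))=w_y(X).$$
Suppose that $X(t)$ has Lebesgue density $g_tZ$. Then $\nu_t$ has density $g_t(X)w_y(X)$, and $\nu_t'$ has density $g_t(X-\omega_tr(y))w_y(X)$. So $X(t+1)$ has density $g_{t+1}Z$, where
$$g_{t+1}(X)=\sum_y\frac{w_y(X)}{Z(X)}\,g_t(X-\omega_tr(y)).$$
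This is the conservation law: the measure $Z(X)\,dX$ is invariant.

Let $\mathcal H_t=\mathbf E\log g_t(X(t))$. It is finite, because $g_t$ is bounded and has bounded support. The densities above give
$$\mathrm{KL}(\nu_t'\,\|\,\nu_{t+1})=\mathbf E\log\frac{g_t(X(t))}{g_{t+1}(X(t+1))}=\mathcal H_t-\mathcal H_{t+1}.$$
By Pinsker's inequality, $2\sum_{t<T}\epsilon_t^2\le\mathcal H_1-\mathcal H_T$.

Initially $g_1\le\sigma^{-d}(2^dM_1)^n$. The state $X(T)$ lies in $[-A,A]^d$ with $A=e^{2\Lambda(T)}$, so Jensen's inequality gives $-\mathcal H_T\le\log((2A)^d(dA)^n)$. Finally, $M_T\le M_1e^{\Lambda(T)}$ and $T-1\le M_T\Lambda(T)$, so $\log(1/\sigma)\lesssim\Lambda(T)+\log(M_1/\eta)$. This proves (i).

The map $(X,y)\mapsto(X+\omega_ur(y),y)$ sends $\nu_u$ to $\nu_u'$ and does not increase total variation distance. Composing these maps proves (ii). □

A *block* consists of $M=\lfloor M_{t_0}\rfloor$ consecutive rounds starting at some $t_0$. In a block, $M\le M_t\le2M$. When working in a block, we divide $X$ and $\omega$ by $\omega_{t_0}$. This changes neither the play nor $\epsilon_t$. By (3) and Claim A.1, for $t\le u$ in the block,
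$$1\le\omega_t\le8,\qquad0\le\omega_u-\omega_t\le\frac{16(u-t)}M,\qquad\mathbf E\|X^+(t)\|^2\lesssim M.\tag{4}$$
Define
$$\zeta=M^{-1/300},\qquad\theta=\frac1{\zeta\sqrt M}.$$
Call the block *calm* if $\sum\epsilon_t^2\le\zeta^{-2}$, where the sum is over the block. In that case $M^{-1}\sum\epsilon_t\le\theta$.

Claims A.4–A.8 concern a calm block with $M\ge B^{c_0}$, for a sufficiently large absolute constant $c_0$. Thus one factor of $\zeta$ outweighs any constant hidden by $\lesssim$. We write
$$\mathrm{Av}[\,\cdot\,]=\frac1M\sum_t\mathbf E[\,\cdot\,],$$
summing over those $t$ for which every round mentioned lies in the block.

Call a state *$H$-regular* if the regret of every non-leader has absolute value greater than $H$.

**CLAIM A.4.** *For $H\ge1$, $\ \mathrm{Av}\,I\{X(t)\text{ is not }H\text{-regular}\}\lesssim H\theta$.*

PROOF. Fix $i$ and $b\in Y_i$. Let $F(X,y)$ be $\operatorname{sign}(r_i^b(y))X_i^b$, truncated to $[-H-1,H+1]$. Then
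$$F(X(t+1),y(t))-F(X(t),y(t))\ge\delta\,I\{y_i(t)\ne b,\ |X_i^b(t)|\le H\}.$$
Replacing $y(t)$ by $y(t+1)$ in the first term changes its expectation by at most $(2H+2)\epsilon_t$. The sum then telescopes, so the average of this indicator is $\lesssim H(\theta+1/M)\lesssim H\theta$. In an irregular state, some non-leader $b$ has $|X_i^b|\le H$, and player $i$ plays the leader with probability at least $1/d$. Sum over $i$ and $b$. □

**CLAIM A.5.** *Let $1\le K\le M$ and $\Phi(K)=(MK)^{1/4}+KM^{-1/4}$. Then*

*(i) $\mathrm{Av}\,\|X^+(t+K)-X^+(t)\|\lesssim\Phi(K)$;*

*(ii) $\mathrm{Av}\,[\langle X^-(t),y(t+K)\rangle+\langle X^-(t+K),y(t)\rangle]\lesssim\Phi(K)+K^2/M$.*

PROOF. Put $\xi(t)=K^{-1}\sum_{u=t}^{t+K-1}y(u)$ and $v=y(t+K)-y(t)$. Then $\xi(t+1)=\xi(t)+v/K$. Since $\nabla\phi$ is affine, (2) and (4) give
$$\begin{aligned}\langle X(t+K)-X(t),v\rangle&\le\omega_tK\langle\nabla\phi(\xi(t)),v\rangle+16nK^2/M\\&\le\omega_tK^2[\phi(\xi(t+1))-\phi(\xi(t))]+8n+16nK^2/M.\end{aligned}$$
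Sum by parts, using $0\le\phi\le n$ and the monotonicity of $\omega_t$. This yields
$$\mathrm{Av}\,\langle X(t+K)-X(t),\,y(t+K)-y(t)\rangle\lesssim1+K^2/M.\tag{5}$$

We next pass from actions to strategies. Apply (5) with lag $K+1$, to rounds $t-1$ and $t+K$, and make three replacements.

1. Replace $X(t-1)$ by $X(t)$. This costs at most $8n$.
2. Replace $y(t+K)$ by its conditional mean $x(t+K)$. This costs nothing.
3. Replace $y(t-1)$ by $x(t)$. Given the history before round $t$, the mean of $X(t+K)-X(t)$ is a function $f_t(X(t))$ with entries bounded by $8K$. The replacement changes an integral of $\langle f_t(X),y\rangle$ against $\nu_{t-1}'$ into one against $\nu_t$. It costs at most $16nK\epsilon_{t-1}$.

Restoring the omitted term $t=t_0$ costs at most $8nK/M$. Since $K\theta\le KM^{-1/3}\le\sqrt K+K^2/M$, we obtain
$$\mathrm{Av}\,\langle X(t+K)-X(t),\,x(t+K)-x(t)\rangle\lesssim\sqrt K+K^2/M.\tag{6}$$

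Fix a player, omit the index, and use primes for round $t+K$. Let $\hat X=X^+/h$, so that $x=\|x\|\hat X$. Direct expansion gives
$$\begin{aligned}\langle X'-X,x'-x\rangle={}&(h'-h)(\|x'\|-\|x\|)+\tfrac12(h\|x'\|+h'\|x\|)\,\|\hat X'-\hat X\|^2\\&+\langle X^-,x'\rangle+\langle X'^-,x\rangle.\end{aligned}$$
Strategies have norm in $[d^{-1/2},1]$. Hence
$$D:=\langle X'-X,x'-x\rangle+|h'-h|\ \ge\ \frac h{2\sqrt d}\|\hat X'-\hat X\|^2\ \ge\ 0.$$
By (6) and Claim A.1(ii), the sum of $\mathrm{Av}\,D$ over the players is $\lesssim\sqrt K+K^2/M$. Moreover,
$$\|X'^+-X^+\|\le|h'-h|+h\|\hat X'-\hat X\|\le|h'-h|+(2\sqrt d\,hD)^{1/2}.$$
Cauchy–Schwarz and $\mathbf Eh\lesssim\sqrt M$ now give (i).

Played actions are active. For the full vectors this implies
$$\langle X'-X,y'-y\rangle=\langle X'^+-X^+,y'-y\rangle+\langle X^-,y'\rangle+\langle X'^-,y\rangle.$$
So (ii) follows from (5) and (i). □

For a state $X$ with strategy profile $x$, define
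$$\Gamma(X)=\sum_i\ \sum_{a\text{ active}}|U_i(a,x_{-i})-U_i(x)|\ \le\ d.$$
The next claim says that players are usually almost indifferent among their active actions.

**CLAIM A.6.** $\mathrm{Av}\,\Gamma(X(t))\lesssim\zeta^{14}$.

PROOF. Take $H=M^{9/20}$ and $K=\lceil M^{2/5}\rceil$, so that $8K\le H/2$. Suppose that $X(t)$ is $H$-regular. A player with one active action plays it through round $t+K$. A player with several has all active regrets above $H$, keeps the same active set through round $t+K$, and changes strategy by $\lesssim K/H$.

So for each active $a$, the conditional mean of $r_i^a(y(u))$ given $X(t)$ differs from $U_i(a,x_{-i}(t))-U_i(x(t))$ by $\lesssim K/H$, for $t\le u<t+K$. Summing with the weights $\omega_u$,
$$K\,\Gamma(X(t))\lesssim\mathbf E\big[\|X^+(t+K)-X^+(t)\|\ \big|\ X(t)\big]+K^2/H.$$
Claims A.4 and A.5 give
$$\mathrm{Av}\,\Gamma\lesssim\frac{\Phi(K)}K+\frac KH+H\theta+\frac KM\lesssim\frac{M^{-1/20}}\zeta=\zeta^{14}.\qquad\square$$

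Let $G(t)$ be the minimum of $-X_i^a(t)$ over all players $i$ and all non-leaders $a$. If $G(t)>0$, every player uses the leader with certainty. We now show that freezing the actions would destroy indifference, so randomization must be rare.

**CLAIM A.7.** $\mathrm{Av}\,I\{G(t)\le\zeta^2\sqrt M\}\lesssim\zeta$.

PROOF. Put $H=\zeta^2\sqrt M$ and $L=\lceil\zeta^9\sqrt M\rceil$. Let $S$ be the set of $H$-regular states in which $\|X^+\|\le\sqrt M/\zeta$, $\Gamma(X)\le\zeta^7$, and some player has at least two active actions. By (4), Claims A.4 and A.6, and Markov's inequality, it suffices to prove $\mathrm{Av}\,I\{X(t)\in S\}\lesssim\zeta$.

Fix $X\in S$, with strategies $x_j$ and active sets $A_j$, and fix distinct $a,b\in A_i$. For any state $X'$ with strategies $x'$, put
$$\Psi(X')=U_i(a,x'_{-i})-U_i(b,x'_{-i}).$$
Then $|\Psi(X')|\le\Gamma(X')$ whenever $a$ and $b$ are active in $X'$. For $j\ne i$, let $q_j^c$ be $\phi_{ij}(a,c)-\phi_{ij}(b,c)$ minus its mean over $c\sim x_j$. Then $|q_j^c|\le2$ and
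$$\Psi(X')=\Psi(X)+\sum_{j\ne i}\langle q_j,x_j'\rangle.$$
Draw $y$ from $x$. Assumption 4.2 and independence give
$$\delta^2\le\mathbf E\big(U_i(a,y_{-i})-U_i(b,y_{-i})\big)^2\le\Psi(X)^2+\sum_{j\ne i}\sum_{c\in A_j}(q_j^c)^2.$$
Hence the double sum is at least $\delta^2/2$.

Let $\Omega\in[L,8L]$ and $X^y=X+\Omega r(y)$. Since $L/H\lesssim\zeta^7$, the states $X^y$ and $X$ have the same active sets. The strategy $x_j^y$ at $X^y$ satisfies
$$\langle q_j,x_j^y\rangle=\frac{\Omega\sum_{c\in A_j}q_j^cr_j^c(y)}{Z_j+\Omega\sum_{c\in A_j}r_j^c(y)}.$$
If $|A_j|=1$, the numerator vanishes. Otherwise $H<Z_j\le\sqrt{dM}/\zeta$. It follows that
$$\Big|\Psi(X^y)-\Psi(X)-\sum_{j\ne i}\frac\Omega{Z_j}\sum_{c\in A_j}q_j^cr_j^c(y)\Big|\lesssim\zeta^{14}.\tag{7}$$
In particular $|\Psi(X^y)|\lesssim\zeta^7$, so $|\Psi(X^y)|\le\zeta^6$.

Players $i$ and $j$ share the term $\phi_{ij}$. Therefore
$$r_j^c(a,y_{-i})-r_j^c(b,y_{-i})=q_j^c-q_j^{y_j},$$
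which has mean $q_j^c$. By (7), the difference
$$\mathbf E[\Psi(X^y)\mid y_i=a]-\mathbf E[\Psi(X^y)\mid y_i=b]$$
equals $\sum_{j\ne i}(\Omega/Z_j)\sum_{c\in A_j}(q_j^c)^2\gtrsim\zeta^{10}$, up to an error $\lesssim\zeta^{14}$. Both $a$ and $b$ have probability at least $H/Z_i\gtrsim\zeta^3$. Thus
$$\mathbf E\min\{\Gamma(X^y),\zeta^6\}\ge\mathbf E|\Psi(X^y)|\gtrsim\zeta^{13}\qquad(X\in S).$$

Apply Claim A.3(ii) to the function $\min\{\Gamma,\zeta^6\}$, and count the last $L$ rounds of the block separately. With Claim A.6 this gives
$$\mathrm{Av}\,I\{X(t)\in S\}\lesssim\zeta^{-13}\big(\mathrm{Av}\,\Gamma+\zeta^6L\theta\big)+L/M\lesssim\zeta.\qquad\square$$

**CLAIM A.8.** *For $0<\varepsilon\le1$, $\ \mathrm{Av}\,I\{G(t)\le\varepsilon M\}\lesssim\zeta+\varepsilon$.*

PROOF. Let $\ell\ge\zeta^2\sqrt M$ and $K=\lceil6\ell/\delta\rceil$. Suppose that $\ell<G(t)\le2\ell$ and that rounds $t\pm K$ lie in the block. Choose $i$ and $b\ne y_i(t)$ with $X_i^b(t)\ge-2\ell$.

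If $r_i^b(y(t))>0$, consider rounds $t,\dots,t+K-1$ and put $t'=t+K$. Otherwise consider rounds $t-K,\dots,t-1$ and put $t'=t-K$. Let $N$ of these rounds have a profile different from $y(t)$. In both cases,
$$X_i^b(t')\ge-2\ell+\delta(K-N)-8N.$$
If $N\le\delta K/18$, this is at least $\ell$, and so $\|X^+(t')-X^+(t)\|\ge\ell$. On the other hand, every profile $y\ne y(t)$ has $\langle X^-(t),y\rangle\ge\ell$. Whatever the value of $N$, therefore,
$$\sum_\pm\|X^+(t\pm K)-X^+(t)\|+\frac1K\sum_{0<|k|\le K}\langle X^-(t),y(t+k)\rangle\ge\frac{\delta\ell}{18}.$$
Apply Claim A.5, and allow for at most $2K$ rounds near the ends of the block:
$$\mathrm{Av}\,I\{\ell<G(t)\le2\ell\}\lesssim\frac{\Phi(K)+K^2/M}\ell+\frac KM\lesssim M^{-1/10}+\frac\ell M.$$
This bound is trivial if $2K\ge M$. Sum it over $\ell=2^k\zeta^2\sqrt M\le\varepsilon M$ with $k\ge0$, and add Claim A.7. □

**FINAL STEP: Locking at a strict equilibrium.**

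Fix $z(1)\in\Delta$, and put $z(t+1)=(1-\rho_t)z(t)+\rho_ty(t)$. Let $v$ be a difference of two points of $\Delta$. By (1), (2) and the affinity of $\nabla\phi$, the quantity $\langle R(t)-\nabla\phi(z(t)),v\rangle$ is multiplied by $1-\rho_t$ in each round. Hence
$$|\langle R(t)-\nabla\phi(z(t)),v\rangle|\le3n\Pi_t.\tag{8}$$
Since $\langle R(t),y(t)\rangle>0$, (2) and (8) give
$$\phi(z(t+1))-\phi(z(t))\ge\rho_t\big[\langle R^-(t),z(t)\rangle-|R^+(t)|_1-3n\Pi_t-n\rho_t\big].\tag{9}$$

Divide the rounds from $s$ onward into consecutive blocks, and let $J$ be the number completed before round $T$. Each block adds between $1/2$ and $1$ to $\Lambda$. Thus
$$J\ge\Lambda(T)-\Lambda(s)-1\ge\Lambda(T)/2\ge P/2.$$
Sum (9) over these blocks. By Claim A.1(i) and $\sum_t\rho_t\Pi_t\le1$,
$$\sum_{\text{blocks}}\mathrm{Av}\,\langle R^-(t),z(t)\rangle\lesssim1+JM_s^{-1/2}.$$

By Claim A.3(i), the number of blocks that are not calm is $\lesssim(J+\log(M_s/\eta))M_s^{-1/150}$. The number containing a round with $\Pi_t>\delta/(8n)$ is $\lesssim1$. Since $M_s\ge P$, for large $C$ at least $J/2$ blocks are of neither kind, and all blocks have $M\ge B^{c_0}$. We can therefore fix a calm block in which
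$$\Pi_t\le\frac\delta{8n}\quad\text{throughout},\qquad\mathrm{Av}\,\langle R^-(t),z(t)\rangle\lesssim P^{-1/2}.\tag{10}$$

Take $\varepsilon=P^{-1/4}$. Suppose that in some round $t$ of this block
$$G(t)>\varepsilon M\qquad\text{and}\qquad\langle R^-(t),z(t)\rangle\le\varepsilon\delta/64.\tag{11}$$
Write $y=y(t)$ and $z=z(t)$. By (3) and (4), every action $b\ne y_i$ has $R_i^b(t)<-\varepsilon/16$. Hence $\sum_j(1-z_j^{y_j})\le\delta/4$. It follows that $r_i^b(y)$ is within $\delta/2$ of $U_i(b,z_{-i})-U_i(y_i,z_{-i})$. By (8) and (10),
$$r_i^b(y)\le R_i^b(t)-R_i^{y_i}(t)+\frac{3\delta}8+\frac\delta2<\delta.$$
Assumption 4.2 now forces $r_i^b(y)\le-\delta$. So $y$ is a strict equilibrium and its actions are the only active ones. Play is locked.

If play is not locked in round $T$, then (11) fails in every round of the block. By Claim A.8, (10) and Markov's inequality,
$$\Pr(\text{not locked in round }T)\lesssim\zeta+\varepsilon+\frac{P^{-1/2}}\varepsilon\lesssim P^{-1/300}.$$
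For a sufficiently large absolute constant $C$, this probability is at most $\eta/2$. Claim A.2 transfers the conclusion to the original process, and Theorem 4.1 follows. □
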